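\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\rn}{\boldsymbol{n}}
\newcommand{\ri}{\boldsymbol{i}}
\newcommand{\rj}{\boldsymbol{j}}
\newcommand{\hp}{\hat{\boldsymbol{p}}}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{A Thinning Proof of the Bound on Normalized Mean Absolute Error in Inverse Binomial Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A short proof is given of Mendo's theorem on the mean absolute error of the unbiased estimator of a probability $p$ in inverse binomial sampling. The normalized error is identified as twice the largest term of a sequence of probabilities. Deleting failures at random increases $p$ and replaces each term by an average of the original terms, so the error decreases. The exact formula, the limit, the monotonicity and the strict bound are all obtained without differentiation or separate treatment of any value of $p$.
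\end{abstract}

\section{Introduction}
\label{sec: intro}

This letter concerns the accuracy with which a probability can be estimated when nothing is known in advance about its size. The question is typical of Monte Carlo simulation of rare events, where the relevant error is the relative one and no fixed sample size controls it for all probabilities.

In inverse binomial sampling \cite{Haldane45}, independent Bernoulli trials with success probability $p \in (0,1)$ are observed up to the $N$-th success, where $N \geq 2$ is chosen beforehand. With bold symbols standing for random variables, let $\rn$ be the number of trials used. The unbiased estimator of $p$ is
\begin{equation}
\label{eq: estimator}
\hp = \frac{N-1}{\rn-1}.
\end{equation}
For $N \geq 3$ its mean square error (MSE), divided by $p^2$, is less than $1/(N-2)$ \cite{Prasad82}. Mendo \cite{Mendo09} obtained the corresponding guarantee for the mean absolute error (MAE). He derived an exact formula for the normalized MAE, and proved its monotonicity by differentiating that formula on infinitely many intervals and examining the points where they meet. An extension to asymmetric linear loss \cite{Mendo10a} relies on the same analysis, and limits as $p \to 0$ for general loss functions are given in \cite{Mendo10b}. Huber \cite{Huber13} used thinning of a Poisson process to construct a different, randomized estimator, whose relative error has the same distribution for all $p$.

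This letter gives a simpler proof of the full result of \cite{Mendo09}. Its first step is a telescoping sum, a device that is classical for mean absolute deviations such as De Moivre's; see \cite{Diaconis91} for the history and \cite{Elezovic26} for a recent unified treatment. The particular identity used is a differenced form of \cite[eq.~(11)]{Mendo09}, and is verified directly below. Its second step is random thinning, an operation that goes back to R\'enyi \cite{Renyi56}. The contribution is to express the error as a maximum of probabilities on which thinning acts by averaging. This argument does not appear to have been given before.

\section{Result}
\label{sec: result}

For $N \geq 2$ and $p \in (0,1)$, write
\begin{equation}
\varepsilon(p) = \frac{\E(|\hp-p|)}{p}, \quad
n_0 = \left\lfloor \frac{N-1}{p} \right\rfloor + 1, \quad
\alpha_N = \frac{2 (N-1)^{N-2} e^{-N+1}}{(N-2)!}.
\end{equation}
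The theorem of \cite{Mendo09} states that
\begin{align}
\label{eq: formula}
\varepsilon(p) & = 2 \binom{n_0-1}{N-1} p^{N-1} (1-p)^{n_0-N+1}, \\
\label{eq: limit}
\lim_{p \to 0} \varepsilon(p) & = \alpha_N,
\intertext{that $\varepsilon$ is strictly decreasing on $(0,1)$, and that}
\label{eq: bound}
\varepsilon(p) & < \alpha_N \quad \text{for all } p \in (0,1).
\end{align}

\begin{proof}
For $k \geq 1$, let $u_k(p)$ be the probability that exactly $N-1$ successes precede the $k$-th failure in an unending sequence of trials:
\begin{equation}
\label{eq: u}
u_k(p) = \binom{N+k-2}{N-1} p^{N-1} (1-p)^k.
\end{equation}
Set $u_0(p) = 0$, and note that $u_k(p) \to 0$ as $k \to \infty$.

The possible values of $\rn$ are $n = N+k-1$, $k \geq 1$, with $\Pr[\rn = n] = \binom{n-1}{N-1} p^N (1-p)^{k-1}$. Comparison with \eqref{eq: u} gives
\begin{equation}
\label{eq: increment}
\frac{u_k(p) - u_{k-1}(p)}{\Pr[\rn = n]}
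= \frac{1-p}{p} - \frac{n-N}{(n-1)p}
= \frac{N-1}{(n-1)p} - 1.
\end{equation}
The right-hand side is the value of $\hp/p-1$ when $\rn = n$, and is nonnegative precisely when $n \leq n_0$. The sequence $u_k(p)$ therefore rises from $0$ to a maximum at $k = n_0-N+1$ and then falls back toward $0$, so that
\begin{equation}
\label{eq: max}
\varepsilon(p) = \sum_{k=1}^\infty |u_k(p) - u_{k-1}(p)| = 2 \max_k u_k(p) = 2 u_{n_0-N+1}(p).
\end{equation}
This is \eqref{eq: formula}. As $p \to 0$, $n_0 p \to N-1$. Hence $\binom{n_0-1}{N-1} p^{N-1} \to (N-1)^{N-1}/(N-1)!$ and $(1-p)^{n_0-N+1} \to e^{-N+1}$, which gives \eqref{eq: limit}.

Now let $p < p' < 1$, and choose $s \in (0,1)$ such that $p' = p/(p+s(1-p))$. In a sequence of trials with parameter $p$, keep all successes, and keep the $j$-th failure only if the $j$-th toss of an independent coin, with heads probability $s$, is a head. Each trial is then independently a success, a kept failure or a deleted failure, the first two with probabilities $p$ and $s(1-p)$. The kept trials thus form a Bernoulli sequence with parameter $p'$.

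Fix $k \geq 1$, and let $\rj$ be the index of the toss that gives the $k$-th head. The $k$-th kept failure is the $\rj$-th original failure, and no success before it has been deleted. Since $\rj$ is independent of the trials,
\begin{equation}
\label{eq: average}
u_k(p') = \E[u_{\rj}(p)] < \max_j u_j(p).
\end{equation}
The inequality is strict because $\rj$ takes arbitrarily large values with positive probability, while $u_j(p) \to 0$. Taking for $k$ the index that maximizes $u_k(p')$, it follows from \eqref{eq: max} that $\varepsilon(p') < \varepsilon(p)$. Finally, a strictly decreasing function lies strictly below its limit at $0$, which proves \eqref{eq: bound}.
\end{proof}

\section{Discussion}

The simplification with respect to \cite{Mendo09} is twofold. First, the single identity \eqref{eq: increment} replaces the calculation with two negative binomial distribution functions, and unbiasedness of $\hp$ is not needed as an input. Second, \eqref{eq: average} compares any two values of $p$ directly, without using the location of the maximum. The jumps of $n_0$ consequently play no role. No derivative has to be computed, and neither continuity nor one-sided derivatives have to be examined at the points $(N-1)/m$, $m \geq N$.

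The equality in \eqref{eq: average} can also be checked algebraically. With $q = 1-p$, inserting $\Pr[\rj = k+i] = \binom{k+i-1}{i} s^k (1-s)^i$ and using the binomial series gives
\begin{equation}
\begin{split}
\E[u_{\rj}(p)]
& = \binom{N+k-2}{N-1} p^{N-1} (sq)^k \sum_{i=0}^\infty \binom{N+k+i-2}{i} \bigl((1-s)q\bigr)^i \\
& = \binom{N+k-2}{N-1} \frac{p^{N-1} (sq)^k}{(p+sq)^{N+k-1}} = u_k(p').
\end{split}
\end{equation}

Although this is not required for the theorem, the same deletion of failures shows that monotonicity holds beyond the absolute value. Let $f_r(i) = \binom{r+i-1}{i} p^r (1-p)^i$ be the probability that $i$ failures precede the $r$-th success, and let $f'_r(i)$ be the same probability for $p'$. The construction in the proof gives, for every $r \geq 1$,
\begin{equation}
f'_r(i') = \sum_{i \geq i'} f_r(i) \binom{i}{i'} s^{i'} (1-s)^{i-i'}.
\end{equation}
Let $\ri$ and $\ri'$ count the original and the kept failures before the $N$-th success, and let $\hp'$ be the estimator \eqref{eq: estimator} computed from the kept trials. Since $\rn = N+\ri$, the ratio $\hp/p$ equals $f_{N-1}(\ri)/f_N(\ri)$, and Bayes' rule yields
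\begin{equation}
\E\left[ \frac{\hp}{p} \,\middle|\, \ri' \right] = \frac{f'_{N-1}(\ri')}{f'_N(\ri')} = \frac{\hp'}{p'}.
\end{equation}
By Jensen's inequality, $\E[L(\hp/p)]$ is a nonincreasing function of $p$ for every convex $L: (0,\infty) \to [0,\infty)$. This includes the normalized MSE. The last step is an instance of the data-processing inequality for $f$-divergences \cite{Csiszar67}, applied to the distributions $f_{N-1}$ and $f_N$.

\section{Conclusion}

The normalized MAE in inverse binomial sampling has been shown to equal twice the maximum, over $k$, of the probability that exactly $N-1$ successes precede the $k$-th failure. Locating this maximum gives the exact formula and its limit. Monotonicity, and with it the guarantee for unknown $p$, reduces to the fact that an average of unequal terms is smaller than the largest of them.

\begin{thebibliography}{10}

\bibitem{Haldane45}
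J.~B.~S. Haldane, ``On a method of estimating frequencies,'' \emph{Biometrika}, vol.~33, no.~3, pp.~222--225, 1945.

\bibitem{Prasad82}
G.~Prasad and A.~Sahai, ``Sharper variance upper bound for unbiased estimation in inverse sampling,'' \emph{Biometrika}, vol.~69, no.~1, p.~286, 1982.

\bibitem{Mendo09}
L.~Mendo, ``Estimation of a probability with guaranteed normalized mean absolute error,'' arXiv:0904.3812, 2009.

\bibitem{Mendo10a}
L.~Mendo, ``Estimation of a probability in inverse binomial sampling under normalized linear-linear and inverse-linear loss,'' arXiv:1009.2022, 2010.

\bibitem{Mendo10b}
L.~Mendo, ``Asymptotically optimum estimation of a probability in inverse binomial sampling under general loss functions,'' arXiv:1001.3084, 2010.

\bibitem{Huber13}
M.~Huber, ``An unbiased estimate for the probability of heads on a coin where the relative error has a distribution independent of the coin,'' arXiv:1309.5413, 2013.

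\bibitem{Diaconis91}
P.~Diaconis and S.~Zabell, ``Closed form summation for classical distributions: Variations on a theme of De Moivre,'' \emph{Statistical Science}, vol.~6, no.~3, pp.~284--302, 1991.

\bibitem{Elezovic26}
N.~Elezovi\'c, ``The mean absolute deviation of the classical discrete distributions: collapse identities, complete asymptotic expansions, and enveloping series,'' arXiv:2608.06232, 2026.

\bibitem{Renyi56}
A.~R\'enyi, ``A characterization of Poisson processes'' (in Hungarian), \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, vol.~1, pp.~519--527, 1956.

\bibitem{Csiszar67}
I.~Csisz\'ar, ``Information-type measures of difference of probability distributions and indirect observations,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, pp.~299--318, 1967.

\end{thebibliography}

\end{document}
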